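# Size-Independent Convergence of Marginals Does Not Imply Fast Sampling in Noisy Discrete-Time Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypothesis that neural circuits compute by sampling requires that they reach their stationary distribution quickly. Evidence for this comes from marginals: in simulations, small groups of neurons forget the initial state in a time that does not grow with the network size $N$. We prove that such evidence is insufficient, even in a very strong form. For any $a,b,\varepsilon>0$ with $a+b<1$ we construct discrete-time spiking networks with at most two incoming and two outgoing synapses per neuron, and a small noise level that does not depend on $N$. From every initial state, the joint distribution of any $k\le N^a$ neurons converges to any fixed accuracy within $O(\log^{1+\varepsilon}2k)$ steps. The response of any feedforward readout of $N^a$ threshold neurons converges within $O(\log^{1+\varepsilon}N)$ steps, even if each readout neuron is connected to the whole network. Nevertheless the network retains $N^b$ bits of its initial state for $\exp(N^b)$ steps. These properties survive all small changes of the firing probabilities. If $3a+b<1$, the stored information can also be hidden from polynomially long spike trains of any $N^a$ neurons.

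## Author Summary

The full state of a large neural circuit cannot be analyzed statistically, so one studies small groups of neurons instead. If every group soon behaves in the same way regardless of how the circuit was started, it is tempting to conclude that the circuit has forgotten its past. We show that this conclusion can be wrong by almost the largest possible margin. A suitably wired circuit of unreliable neurons can pass all such tests while it keeps a large memory, or continues a long computation, in its ongoing activity.

## Introduction

Habenschuss, Jonke and Maass [1] proved that networks of spiking neurons with bounded rates and bounded memory converge to a unique stationary distribution $p_C$. This gave the neural sampling hypothesis [2,3] a foundation that does not need reversibility. Their proof waits for the whole network to fall silent, so its bound on the convergence time is exponential in $N$.

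They therefore also measured convergence in simulations. They applied the Gelman–Rubin diagnostic [4] to single neurons, pairs, groups of 30 neurons, and a readout neuron with 500 inputs. All of these converged quickly, at a speed that hardly depended on $N$.

This leaves a question between the theorem and the simulations. *If the marginals of a noisy network converge in size-independent time, does the network sample from $p_C$ in a reasonable time?*

There are reasons to expect that it does. The implication holds for purely excitatory networks, by monotone coupling [5]. It fails without noise, because a network can conserve the parity of its activity and randomize everything else, but a single error destroys a parity. To survive noise, stored information must be redundant and constantly repaired. One expects the redundancy to be visible in marginals, and the repair of a badly prepared state to take longer in larger networks.

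We show that the answer is nevertheless negative. The worst-case convergence time of [1] cannot be lowered to $\exp(N^b)$ for any $b<1$, even for networks whose marginals converge in size-independent time from every initial state. The effect requires no fine tuning, no nonlinear dendrites and no growing number of synapses per neuron.

The Results section states the theorems and explains the mechanism. The construction and complete proofs are given in Methods.

## Results

### Network model and notions of convergence

Time is divided into steps. The network state $Y(t)\in\{0,1\}^N$ records which neurons fire in step $t$. Given $Y(t-1)$, the neurons fire independently. The firing probability $p_v$ of neuron $v$ is a function of the spikes of its presynaptic neurons in step $t-1$.

A *design* is a wiring diagram with in-degrees and out-degrees at most 2, together with a nominal firing probability $p_v^0$ for each neuron. A nominal neuron either is a deterministic AND, OR, NOT or relay unit, or has no inputs and fires with a probability from $\{0,1,\frac12,\frac13,\dots,\frac1{60}\}$.

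A *$\delta$-realization* of a design is any network $C$ with this wiring such that $|p_v-p_v^0|\le\delta$ for all neurons and all presynaptic patterns. Errors may thus differ between neurons and depend on their inputs. Standard sigmoidal stochastic neurons with weights of order $\log(1/\delta)$ give $\delta$-realizations. If all $p_v<1$, the silent state can be reached in one step from every state, and $p_C$ is unique as in [1].

For a quantity $Z$ observed during a run, define

$$d(Z)=\max_{y,y'}\big\|\,\mathrm{Law}(Z\mid Y(0)=y)-\mathrm{Law}(Z\mid Y(0)=y')\,\big\|_{TV}\in[0,1].$$

Averaging $y'$ over $p_C$ shows that $d(Z)$ also bounds the distance of $Z$ from its stationary law. We write $Y_A(t)$ for the state of a set $A$ of neurons.

### Marginals and readouts can converge while the network does not

A *readout of size $k$* is a feedforward circuit $R$ of $k$ threshold neurons with arbitrary real weights. Each of them may receive input from all $N$ network neurons and from earlier readout neurons. The response $R(Y(t))\in\{0,1\}^k$ lists the outputs of all $k$ neurons.

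**Theorem 1 (Size-independent convergence of marginals without sampling).** *Let $a,b,\varepsilon>0$ with $a+b<1$. There are constants $\delta,c,K>0$ such that, for every sufficiently large $N$, some design with $N$ neurons has the following properties in all of its $\delta$-realizations. Here $\eta_N=\exp(-(\ln N)^{1+c})$.*

*(a) For every set $A$ of $k\le N^a$ neurons and every $t\ge0$,*

$$d(Y_A(t))\le K\,k\,\exp\!\big(-c\,t^{1/(1+\varepsilon)}\big)+\eta_N. \tag{1}$$

*(b) For every readout $R$ of size at most $N^a$ and every $t\ge K(\ln N)^{1+\varepsilon}$, one has $d(R(Y(t)))\le\eta_N$.*

*(c) There are at least $2^{N^b}$ initial states $y$, and a decoding map $\phi$, such that a run from $y$ satisfies $\phi(Y(t))=y$ for all $1\le t\le\exp(N^b)$ with probability at least $1-\exp(-N^b)$. In particular $d(Y(t))\ge1-2\exp(-N^b)$ throughout this period.*

The residual $\eta_N$ is smaller than every power of $1/N$, so polynomially many trials cannot detect it. The first term of (1) does not involve $N$. It gives a convergence time of order $\log^{1+\varepsilon}2k$. For comparison, $k$ uncoupled units with exponentially fading memory already need time of order $\log k$.

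For $a$ close to 1, the hidden groups have nearly the size of the network on a logarithmic scale. For $b$ close to 1, the convergence time nearly reaches the general exponential upper bound.

Time averages, on which the Gelman–Rubin diagnostic is based, are just as well behaved.

**Corollary.** *In the networks of Theorem 1, let $f$ be a $[0,1]$-valued function of $k\le N^a$ neurons, and let $p_C$ be stationary. From every initial state,*

$$\mathbb E\Big(\frac1T\sum_{t=1}^Tf(Y(t))-\mathbb E_{p_C}f\Big)^2\le\frac{K(\ln 2k)^{1+\varepsilon}}{T}+\eta_N .$$

### Distributions of trajectories

The theory of [1] also covers trajectories, and a long recording could reveal more than any snapshot. The memory can be hidden from such recordings too.

**Theorem 2 (Convergence of entire spike trains).** *If $3a+b<1$, the design in Theorem 1 can be chosen to have the following additional property. For every set $A$ of at most $N^a$ neurons, every $t\ge K(\ln N)^{2+\varepsilon}$ and every duration $\Theta\ge1$,*

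$$d\big(Y_A(t+1),\dots,Y_A(t+\Theta)\big)\le\Theta\,\eta_N .$$

### Computation behind stationary marginals

The hidden process need not be a static memory.

**Theorem 3 (Hidden computation).** *Let $a,b,\varepsilon$ be as in Theorem 1. Let $B$ be any deterministic synchronous Boolean network with at most $N^b$ gates and with in- and out-degrees at most 2. For large $N$ there are a design with $N$ neurons, a period $T\le K(\ln N)^{1+\varepsilon}$ and a decoding map with the following properties in every $\delta$-realization. Parts (a) and (b) of Theorem 1 hold. For each initial configuration of $B$ there is an initial state from which $Y(T),Y(2T),\dots,Y(rT)$ decode to the next $r$ configurations of $B$, with probability at least $1-r\eta_N$.*

### How the networks work

Two standard devices pull in opposite directions. A value can be *hidden* by writing it as a product of many random shares, but then one wrong share corrupts it. A value can be *protected* by repetition and voting, but then every copy reveals it. Protecting many shares with a single large vote does not give (1), because the time needed for that vote grows with $N$.

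We alternate the two devices over many levels, and every vote has the same constant size. At level $j$, errors are so rare that a value can be split into a very large number $L_j$ of shares. The shares lie in a non-commutative group. This allows us to compute on them, and to replace their randomness completely, in a single step of that level, however large $L_j$ is.

An observer of far fewer than $L_j$ neurons then sees only fresh random shares and the transients of lower levels. The slower processes at higher levels are screened off. These include the repair of a badly prepared initial state. The duration of a step at level $j$ is only about $\log^{1+\varepsilon}L_j$, which yields (1).

## Discussion

### What convergence diagnostics establish

The Corollary confirms that fast convergence of a marginal permits fast estimation of that marginal. Theorem 1 shows that it does not certify the joint distribution. The distinction matters whenever a network state is used as a whole, for instance as a candidate solution of a constraint satisfaction problem.

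Any argument from marginals to sampling must therefore use more than noise, sparse wiring and robustness. Absence of inhibition is one sufficient assumption. If every $p_v$ is increasing in its inputs, all runs can be coupled between those from the silent and the fully active state [5]. This gives $d(Y(t))\le\sum_vd(Y_v(t))$.

### Memory without a trace in recordings

The absence of decodable activity during a delay is often explained by storage in synapses [6]. In our networks the synapses never change, and neurons remember only the previous step. All information is carried by spikes. Failure to decode a memory from a subpopulation, or with linear readouts of the whole population, therefore does not by itself show that it is stored elsewhere.

### Limitations and open questions

Our networks are engineered. Their wiring is not spatially local, the constants are large, and $\delta$ is very small. We do not claim that the data-based model of [1] converges slowly.

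We work in discrete time. With a periodic input as a clock, realizations with all $p_v<1$ embed in the continuous-time framework of [1]. Each neuron then fires at most once per unit cycle, with hazard $-\ln(1-p_v)$ determined by the previous cycle. Continuous time with constant input is not covered.

We do not obtain a pure exponential in (1). We also leave open whether networks of bounded degree can hide a memory of lifetime $e^{cN}$ from a constant fraction of their neurons, with fast convergence of these marginals from every initial state.

## Methods

Constants $K,c>0$ may change from line to line. They depend only on $a,b,\varepsilon$.

### Noise as a set of faults

Put $p_v'=p_v^0+(p_v-p_v^0)/(60\delta)$. For the allowed nominal values this number lies in $[0,1]$, and

$$p_v=(1-60\delta)\,p_v^0+60\delta\,p_v' .$$

We may therefore mark each pair $(v,t)$ with $t\ge1$ as a *fault*, independently with probability $60\delta$. A neuron uses $p_v'$ at a fault and $p_v^0$ otherwise. The fault set is independent of the initial state. Given the fault set, each spike variable is a function of its presynaptic variables and of a private random number.

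### Construction of the networks

**Gate networks.** Let $G=A_5$, the simple group of order 60. Fix a large integer $s\ge8$, to be chosen below, and put $n=2s+1$ and $\Delta=4n$.

A *gate network* is a synchronous network with values in $G$ and with in- and out-degrees at most $\Delta$. A gate either computes a fixed function of the previous values of its predecessors, or is a *source*. A source has no inputs and emits a fresh uniform element in every step. Bits are represented by two fixed elements of $G$.

Given a gate network $\mathcal N_m$ and integers $L_{m-1},\dots,L_0\ge2$, we construct gate networks $\mathcal N_{m-1},\dots,\mathcal N_0$ and finally a design. At each stage a gate is replaced by a *gadget*. A gadget consists of one *line* for each incoming edge, and a *core* that is fed by these lines. The core has a separate output for each outgoing edge, and at least one output.

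We obtain $\mathcal N_j$ from $\mathcal N_{j+1}$ in three steps.

**Step 1: Operations.** There are four types of *operation*:

- a *relay* passes on its input;
- a *product* multiplies its two inputs;
- a *constant* emits a fixed element;
- a *random* operation emits a uniform element.

Each operation feeds at most two others. Every line is a chain of $3s$ relays. The core of a source multiplies $s$ random operations. The core of any other gate computes the function of that gate. All core outputs are relays.

We use the theorem of Maurer and Rhodes [7]: on a finite non-abelian simple group, every function $G^r\to G$ can be written as a product of variables and constants. In particular, selecting one of 60 arguments according to a further argument takes constant depth. Induction on $r$ then gives a formula of depth $O(r)$ for any function of $r$ arguments. Copying inputs and outputs adds depth $O(\Delta)$.

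After padding with relays, all gadgets are layered and have the same depth $D$, where

$$3s\le D\le K_0s \tag{2}$$

for an absolute constant $K_0$. The number of operations in a gadget is bounded in terms of $s$.

**Step 2: Shares.** Write $L=L_j$. An element of $G$ is represented by a vector $z\in G^L$ of *shares* whose ordered product $z_1\cdots z_L$ equals that element. Each operation first forms a vector $u\in G^L$:

- a relay takes its input vector;
- a product concatenates its two input vectors to $w\in G^{2L}$ and sets $u_i=w_{2i-1}w_{2i}$;
- a constant $g$ takes $(g,1,\dots,1)$;
- a random operation takes $(1,\dots,1)$.

Its output is

$$z_i=h_{i-1}^{-1}\,u_i\,h_i,\qquad i=1,\dots,L. \tag{3}$$

Here $h_0=1$, and $h_1,\dots,h_{L-1}$ are fresh *masks*. We put $h_L=1$, except in a random operation, where $h_L$ is a further mask.

For fixed $u$ and $h_L$, equation (3) maps $(h_1,\dots,h_{L-1})$ bijectively onto the vectors with product $u_1\cdots u_Lh_L$. So the product is correct for *arbitrary* masks $h_1,\dots,h_{L-1}$. For uniform masks, $z$ is uniform given its product.

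**Step 3: Copies.** The *vote* of $n$ elements is the most frequent one, with ties broken in a fixed order.

Each mask has its own *generator*, which is a source followed by $s+1$ rows of $n$ gates. The first row copies the source. Every later gate takes the vote of the preceding row.

Each share $z_i$ is computed by $n$ identical *share gates*. A share gate needs at most two input shares and two masks. It reads all $n$ copies of each, takes their votes, and applies (3).

The gates of an operation are its share gates and its generators. Generators start $s+2$ steps in advance, so each operation delays its data by one step. The result is a gate network $\mathcal N_j$ with degrees at most $\Delta$. Each gadget contains at most $KL_j$ of its gates.

**Neurons.** Encode $G$ by six bits. Replace each gate of $\mathcal N_0$ by a layered circuit of nominal neurons, of bounded size and a common depth $T_0$. Its lines pass on the 60 valid code words and replace the other four by the code of $1$. Its core computes the function of the gate. A source uses neurons with firing probabilities $1/i$ for $i=1,\dots,60$. The largest $i$ whose neuron fires is uniformly distributed.

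**Instances in time.** One step of $\mathcal N_j$ lasts $T_j=T_0D^j$ neuronal steps. All circuits run as pipelines. A gate of $\mathcal N_j$ thus has an instance at every integer time $\tau$, the time at which its output neurons are updated. It is fed by instances with time $\tau-T_j$. The time of an operation is that of its share gates.

The instances of one level partition the spike variables. An instance with time $\tau$ lies within $(\tau-3T_j,\tau]$. This follows by induction from $(D+s+2)T_j+3T_j\le3T_{j+1}$. From now on, gates, edges and operations are instances. A level-$j$ operation is one that is made of gates of $\mathcal N_j$.

**Bad gates.** A level-0 gate is *bad* if it contains a fault. A level-$(j+1)$ gate is bad if its gadget contains at least $s$ bad level-$j$ gates. All other gates are *good*. Distinct gates of level $j$ are bad independently, with probabilities at most $\beta_j$, where

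$$\beta_0\le K\delta,\qquad \beta_{j+1}\le(KL_j\beta_j)^s. \tag{4}$$

### Good gates compute correctly and transmit only their values

In this section the fault set is fixed. No assumption is made on the spikes that enter a gadget from outside. This is what later allows arbitrary initial states.

**Lemma 1.** *At every level one can assign a value in $G$ to each good gate and to each edge into a good gate. These values are functions of the spikes in the gadget or the line, respectively, and have the following properties.*

*(i) The value of a good gate that is not a source is its function of the values of its incoming edges. An edge between good gates has the value of the gate that it leaves. A decoder that does not depend on the faults reads the value of a good gate from its output neurons.*

*(ii) The value of a good source is uniform.*

*(iii) Consider the line of an edge into a good gate. Given the spikes that enter the line and the value of the edge, the law of the spikes that leave the line depends only on the value.*

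We say that an operation *carries* $z$ if, for each $i$, all its good share gates for position $i$ have value $z_i$. The next lemma is proved together with Lemma 1.

**Lemma 2 (Screening Lemma).** *Let $\mathcal A$ be a set of level-$j$ operations, none of which is an ancestor of another. Suppose that these operations, their parents and their children contain no bad gate. Then each $o\in\mathcal A$ carries a vector $z^o$.*

*Given the spikes in all ancestors of $\mathcal A$ and the products of the vectors $z^o$, these vectors are independent and uniform subject to their products. Given also the vectors, the outputs of the level-$j$ lines that leave $\mathcal A$ are independent. The law of each output depends only on the share that the line transmits.*

**Proof of Lemma 2, assuming Lemma 1 at level $j$:** The share gates of a parent of $o$ are good. They need not agree with one another, but by (i) each sends the same value to all its successors in $o$. Hence the $n$ gates of a share of $o$ compute the same votes. This defines a vector $u^o$, which depends only on spikes in the parents.

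The generators of $o$ contain no bad gate, so each mask equals the value of its source. These sources occupy disjoint circuits without inputs, and they do not feed any ancestor of $\mathcal A$. By (ii) the masks are independent and uniform, also given the spikes in the ancestors. The bijection in (3) proves the claim about the vectors.

Now condition on all spikes in $\mathcal A$ and its ancestors. The lines that leave $\mathcal A$ then have fixed inputs and independent noise. They belong to good gates, so by (i) their values are the shares. Part (iii) gives the last claim. ∎

**Proof of Lemma 1:** At level 0, a good gadget behaves nominally. The value of an edge is the element whose code leaves its line, and all claims are immediate.

Assume the lemma at level $j$, and consider a good gate of level $j+1$. Its gadget has fewer than $s$ bad gates.

*Masks are consistent.* In each generator, one of the first $s$ rows has no bad gate. All good gates of the next row receive the same $n$ values, so they agree. Since $n>2s$, their common value wins every later vote taken by a good gate. Thus all good share gates that use a mask use the same value for it.

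*Vectors propagate.* Suppose that the parents of an operation carry vectors and that each contains fewer than $s$ bad gates. Then the good share gates of the operation obtain the correct shares from their votes. So the operation carries the vector (3). Operations without parents always carry a vector.

*Values of edges.* Divide a line into $s$ consecutive triples of relays. Let $(o_-,o,o_+)$ be the first triple without a bad gate. By Lemma 2, $o$ carries a vector. Define the value of the edge as the product of this vector.

By propagation, all later relays of the line and all operations of the core carry vectors, with the products that the operations prescribe. Define the value of the gate as the product at its outputs. This proves the first claim of (i).

If an edge joins two good gates, propagation continues from the core of the first through the whole line of the second. This proves the second claim. For the third, decode the share gates of one output at level $j$, take the vote for each share, and multiply.

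For (ii), the value of the source is the product of the masks $h_L$ of its $s$ random operations. These are functions of the spikes in disjoint circuits without inputs, so they are independent. At least one of their generators has no bad gate, and its mask is uniform. Hence the product is uniform.

For (iii), fix the spikes that enter the line and apply Lemma 2 to $\mathcal A=\{o\}$. Given the value of the edge, the outputs of the level-$j$ lines that leave $o$ have a law that depends on nothing else. The rest of the line receives no other input. ∎

### Convergence from a single level

A *product test* on a set $A$ of neurons is a function $F(y)=\prod_{v\in A}f_v(y_v)$ with complex factors $|f_v|\le1$.

**Lemma 3.** *Let $j<m$ and $t\ge T_{j+1}$, and let $A$ be a set of $k$ neurons. There is an event $\mathcal G$ that depends only on the faults, with*

$$\mathbb P(\mathcal G^c)\le K\,k\,L_j\beta_j, \tag{5}$$

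*such that the following holds given any fault set in $\mathcal G$.*

*(i) If $\Delta^4k<L_j$, the law of $Y_A(t)$ is the same for all initial states.*

*(ii) For every $k$ and every product test $F$ on $A$, the expectations of $F(Y(t))$ for any two initial states differ by at most $Kk\,e^{-cL_j}$.*

**Proof:** Each observed spike variable lies in a level-$j$ gate with time in $[t,t+3T_j)$. From these gates trace all edges backwards. Stop at share gates whose time lies in

$$W=[t-2T_j,\;t-T_j).$$

Paths that enter a generator end at its source. Every path that reaches a share gate in $W$ has at most four edges. Hence at most $\Delta^4k$ shares are reached. Call them *relevant*, and let $\mathcal A$ be the set of their operations. The times of these operations differ by less than $T_j$, so none is an ancestor of another.

Let $\mathcal G$ be the event that $\mathcal A$, its parents and its children contain no bad gate. These are at most $5\Delta^4k$ operations with at most $KL_j$ gates each, which gives (5). All spike variables in these operations and in the traced gates have times greater than $t-(s+8)T_j\ge0$.

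The lines that leave $\mathcal A$ belong to gates with times below $t$, so they contain no observed variable. By Lemma 2, their outputs can be generated from the shares and independent random numbers. All other traced gates and lines use only these outputs and their own noise. We can therefore write

$$Y_A(t)=\Phi\big((z^o)_{o\in\mathcal A},\,\xi\big), \tag{6}$$

where $\Phi$ uses only the relevant shares and $\xi$ is independent of the vectors. Neither $\Phi$ nor the law of $\xi$ depends on the initial state. By Lemma 2, the initial state affects (6) only through the joint law of the products of the vectors $z^o$. We condition on these products.

(i) If a vector is uniform given its product, then any $L_j-1$ of its entries are independent and uniform. So the law of the relevant shares does not depend on the products.

(ii) We replace the vectors $z^o$, one at a time, by vectors that are uniform on all of $G^{L_j}$. After the last replacement the expectation no longer depends on the products. It suffices to show that one replacement changes it by at most $Ke^{-cL_j}$.

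Fix $\xi$ and all other vectors. Each observed variable depends on at most $\Delta^4$ shares. Each share reaches at most $2n\Delta^4$ gates within four edges. A greedy choice thus gives a nonempty set $I$ of at least $cL_j$ positions such that no observed variable depends on two of them.

The shares outside $I$ are independent and uniform under both laws, and we fix them as well. Then $F$ has the form $\prod_{i\in I}\varphi_i(z_i)$ with $|\varphi_i|\le1$. If the prescribed product is $g$, the density of the conditioned law relative to the uniform law is

$$60\cdot\mathbf 1[z_1\cdots z_{L_j}=g]=\sum_\pi d_\pi\,\mathrm{tr}\,\pi(z_1\cdots z_{L_j}g^{-1}).$$

The sum runs over the irreducible unitary representations of $A_5$, which have dimensions $d_\pi=1,3,3,4,5$. The trivial representation contributes the expectation under the uniform law.

For any other $\pi$, put $\hat\varphi_i=\mathbb E_x[\varphi_i(x)\pi(x)]$ with $x$ uniform in $G$. Plancherel's identity gives $d_\pi\|\hat\varphi_i\|_{HS}^2\le1$, so the operator norm of $\hat\varphi_i$ is at most $3^{-1/2}$. The contribution of $\pi$ is $d_\pi$ times the trace of a product of these $|I|$ matrices and of unitary matrices. The total change is therefore at most

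$$\sum_\pi d_\pi^2\,3^{-|I|/2}=60\cdot3^{-|I|/2}.\qquad∎$$

### Choice of parameters

Choose $a'>a$ with $a'+b<1$. For Theorem 2 we also require $3a'+b<1$. Put $\rho=s/4$. By (2) we can take $s$ so large that

$$D\le\rho^{1+\varepsilon}\qquad\text{and}\qquad b+a'\frac{\rho}{\rho-1}<1 .$$

For Theorem 2 we require the second inequality with $b+2a'$ in place of $b$. We also take $\Delta\ge2d_0^2$, where $d_0$ is the absolute constant in the proof of Theorem 1(c).

Let $\ell=a'\ln N$, and define $m$ by $\rho^{m-1}\le\ell<\rho^m$. Set

$$L_j=\big\lceil\exp(\ell\,\rho^{\,j-m+1})\big\rceil,\qquad 0\le j<m .$$

Then $L_{m-1}=\lceil N^{a'}\rceil$ and $\exp(\rho^j)\le L_j\le2\exp(\rho^{j+1})$.

Let $K_1\ge1$ bound the constants in (4) and (5), and put $\Lambda=2(\rho+\ln2K_1)$. Then $K_1L_j\le\exp(\Lambda(2\rho)^j/2)$ for all $j$. Choose $\delta$ so small that $\beta_0\le e^{-\Lambda}$. This choice does not depend on $N$. Since $s/2=2\rho$, induction in (4) gives

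$$\beta_j\le e^{-\Lambda(2\rho)^j}\quad(j\le m),\qquad K_1L_j\beta_j\le e^{-\Lambda(2\rho)^j/2}\quad(j<m). \tag{7}$$

With $\kappa=\ln2/\ln\rho$ we have $(2\rho)^{m-1}\ge(\ell/\rho)^{1+\kappa}$. So for $c<\kappa$ and large $N$,

$$N^3e^{-\Lambda(2\rho)^{m-1}/2}\le\eta_N,\qquad T_m\le K(\ln N)^{1+\varepsilon}. \tag{8}$$

Because $m=O(\ln\ln N)$, the number of neurons is at most

$$|\mathcal N_m|\,K^{m+1}\prod_{j<m}L_j\le|\mathcal N_m|\,N^{a'\rho/(\rho-1)+o(1)}.$$

Below we have $|\mathcal N_m|=O(N^b)$, or $|\mathcal N_m|\le N^{b+2a'+o(1)}$ for Theorem 2. So the number of neurons is less than $N$. We add isolated neurons to reach exactly $N$. Their spikes can be included in $\xi$ in (6).

### Proof of Theorem 1

Parts (a) and (b) hold for every choice of $\mathcal N_m$.

**Marginals.** For $t<T_1$, the bound (1) holds if $K$ is large enough.

Suppose that $T_{j+1}\le t<T_{j+2}$ for some $j\le m-2$. If $\Delta^4k<L_j$, then Lemma 3(i) and (7) give $d(Y_A(t))\le k\exp(-\rho^j)$. Otherwise $\Delta^4k\exp(-\rho^j)\ge1$. In both cases

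$$d(Y_A(t))\le\Delta^4k\exp(-\rho^j),\qquad \rho^j\ge D^{j/(1+\varepsilon)}\ge\Big(\frac{t}{T_0D^2}\Big)^{1/(1+\varepsilon)} .$$

For $t\ge T_m$ use $j=m-1$. Since $\Delta^4N^a<L_{m-1}$, Lemma 3(i) with (7) and (8) gives $d(Y_A(t))\le\eta_N$. This proves (a).

**Readouts.** Every threshold function on $\{0,1\}^N$ has a representation with integer weights of size $2^{O(N\log N)}$ [8]. Its weighted sum $S$ then lies in an interval of $Q=2^{O(N\log N)}$ integers.

Expand the indicator of $S\ge\theta$ in the characters of $\mathbb Z/Q\mathbb Z$. The coefficient at a frequency $0<|r|\le Q/2$ has modulus at most $1/(2|r|)$. So the moduli of all coefficients sum to at most $2+\ln Q\le N^2$. Each character $e^{2\pi irS/Q}$ is a product test.

For a readout of size $k\le N^a$, the event that the response equals a given pattern is an intersection of $k$ halfspaces. Its indicator is therefore a combination of product tests with total coefficient at most $N^{2k}$. Apply Lemma 3(ii) with $j=m-1$ to the set of all neurons, and sum over the $2^k$ patterns. For $t\ge T_m$ this gives

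$$d(R(Y(t)))\le Ne^{-\Lambda(2\rho)^{m-1}/2}+(2N^2)^{N^a}KNe^{-cN^{a'}}\le\eta_N .$$

This proves (b).

**Setting the initial state.** Extend the circuit to times $\le0$, without faults. Replace every level-$m$ gate with time $\tau\le0$ by the gadget of a constant gate that has a prescribed value. Its outputs have the same form as those of the original gadget, so they can feed the later gadgets.

This produces a state $Y(0)$, and we fix any one that occurs with positive probability. From time 1 onwards the run is that of the actual network. Lemma 1(i) holds almost surely. So level $m$ proceeds as if its gates at times $\le0$ had been good and had taken the prescribed values.

**Memory.** For $\mathcal N_m$ we use the parallel decoder of an expander code [9,10]. Put $M=2\lceil N^b\rceil$.

There are absolute constants $d_0$ and $\alpha>0$ such that the following bipartite graph exists for large $M$ [10]. It has $M$ bits of degree $d_0$ and $M/2$ parity checks of degree $2d_0$. Every set $S$ of at most $\alpha M$ bits meets at least $0.95\,d_0|S|$ checks.

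The code has at least $2^{M/2}$ words. Its distance exceeds $\alpha M$, because the support $S$ of a code word meets at most $d_0|S|/2$ checks. Each bit is a gate of $\mathcal N_m$, and it flips when more than half of its checks are violated. We prescribe a code word at all times $\le0$.

Let $E$ be the set of gates at some time that are bad or have the wrong value, and suppose that $|E|\le\alpha M/2$. Bad gates may send different values to different successors. Even so, a good gate can be wrong one step later only if at least $d_0/2$ of its checks contain another member of $E$.

Let $E'$ be any set of at most $\alpha M/2$ such wrong gates, and put $S=E\cup E'$. By expansion, at most $0.1\,d_0|S|$ edges join $S$ to checks that meet $S$ more than once. Hence

$$|E'|/2\le0.1\,(|E|+|E'|),$$

and so $|E'|\le|E|/4\le\alpha M/8$. As $E'$ was arbitrary, at most $\alpha M/8$ good gates are wrong. The bound $|E|\le\alpha M/2$ thus persists as long as at most $\alpha M/4$ gates are bad at each time.

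At a given time this condition fails with probability at most $2^M\beta_m^{\alpha M/4}\le e^{-M}$. It therefore holds up to time $\exp(N^b)$ with probability at least $1-\exp(-N^b)$. The map $\phi$ decodes all $M$ gates, finds the nearest code word, and returns the corresponding initial state. This proves (c). ∎

**Proof of the Corollary:** By the Markov property and (1), the expected product of the centered values of $f$ at two times with lag $t$ is at most

$$\min\{1,\;Kk\exp(-ct^{1/(1+\varepsilon)})\}+\eta_N .$$

The first term sums over $t\ge0$ to at most $K(\ln2k)^{1+\varepsilon}$. Expanding the square gives the claim. ∎

### Proof of Theorem 2

We change $\mathcal N_m$ by adding one stage of additive sharing, in the manner of [11]. Parts (a) and (b) of Theorem 1 are unaffected.

**The top network.** Write each gate of the memory as a layered circuit of bounded size, made of two-input Boolean functions, with a separate output for each successor. Represent each bit as a sum modulo 2 of $q=\lceil N^{a'}\rceil$ bits. A Boolean function of $x=\sum x_i$ and $y=\sum y_j$ is a combination of $1,x,y,xy$. Hence it can be written as

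$$f(x,y)=\sum_{i,j}f_{ij}(x_i,y_j).$$

Replace $f$ by a *block* with two kinds of units.

- Unit $(i,j)$ derives a fair bit $r_{ij}$ from its own source. It sends $f_{ij}(x_i,y_j)+r_{ij}$ to unit $i$, and $r_{ij}$ to unit $j$.
- Unit $i$ adds the messages it receives. It distributes their sum $w_i$ to the next blocks.

Then $\sum_iw_i=f(x,y)$. With binary trees for adding and copying, a block is a layered gate circuit of depth $O(\log q)$ and size $O(q^2\log q)$.

Call a memory gate bad if one of the level-$m$ gates that implement it is bad. These events are independent and have probability at most $N\beta_m=o(1)$. At times $\le0$ we prescribe the values of a correct run. The proof of Theorem 1(c) then applies unchanged.

**Reduction to values.** Consider all level-$m$ gates with times between $t-K(\ln N)^{2+\varepsilon}/2$ and $t+\Theta+3T_m$. For large $K$, this range starts several blocks before the recording. By (7) and (8), all these gates are good except with probability at most $\Theta\eta_N$. Fix such a fault set.

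Let $U_0$ be the set of gates that contain an observed spike variable. Let $U$ consist of $U_0$ and its parents. By Lemma 1(iii), the output of each line into $U\setminus U_0$ can be generated from its value and an independent random number. The recording is then a function of these values and of independent noise attached to $U$.

By Lemma 1(i), all values in the range are determined by the values that enter the range and by the values of the sources. The latter are independent and uniform. Conditioning on all these values changes the law of the noise attached to $U$ in only one way: each source in $U$ is conditioned on its own value.

So the recording is obtained, by a rule that does not depend on the initial state, from the values of the gates in $U$ and of their incoming edges.

**These values are independent of the initial state.** Let $J$ be the set of all indices that label a unit containing a gate of $U$. The same neurons are observed at all times, so $|J|\le KN^a<q$. Fix an index $j_0\notin J$.

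For each block, form a list $Z$ from the source values of the units $(i,j)$ with $i,j\in J$, and from all messages that units $i\in J$ receive from units $(i,j)$ or $(j,i)$ with $j\notin J$. Each of these messages contains its own fresh bit $r$. Hence $Z$ is uniform given all earlier blocks and all other blocks of the same layer.

In $Z$, replace the message $r_{j_0i}$ by $w_i$ for each $i\in J$. For fixed inputs of the block this is a bijection. The modified lists of all blocks are therefore independent and uniform, whatever the initial state.

The modified lists of a block and of its parents contain $x_i$, $y_i$ and $w_i$ for all $i\in J$. They determine all values in and into the units whose indices lie in $J$. These include all values on which the recording depends. ∎

### Proof of Theorem 3

Take $\mathcal N_m=B$ and $T=T_m$, and prescribe the initial configuration at times $\le0$. By (7) and (8), all level-$m$ gates at times $T,\dots,rT$ are good except with probability at most $rN\beta_m\le r\eta_N$. On this event Lemma 1(i) gives the claim. ∎

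### Relation to previous theoretical work

Convergence of spiking networks was proved in [1,12]. Criteria that give rates independent of the size, such as [13], bound the influence of units on one another. They do not rest on observed marginals. Estimating the convergence time of a general Markov chain is computationally hard [14], but that result does not concern noisy networks of bounded degree.

Long-lived memory and reliable computation with noisy elements go back to [9,15,16], and recent constructions include [17,18]. These works address the lifetime of the stored information. Topological memories [19,20] have in addition long-lived states that cannot be told apart locally. That is a property of suitably prepared states. Theorem 1(a) also requires the local traces of *every* initial state to disappear, at a speed that does not depend on $N$.

Private circuits [11] hide a computation from an observer of a limited number of wires, starting from a correct encoding. The blocks in Theorem 2 are a variant of their multiplication gadget. Recursive constructions that tolerate a constant rate of leakage are given in [21]. The connection between privacy and fault tolerance is developed in [22].

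Several other ingredients are also borrowed.

- Computing with products in $A_5$ comes from [7,23].
- The randomization (3) is due to Kilian [24]. Related uses of group products appear in program checking [25] and leakage resilience [26].
- The recursive notion of a good gadget follows the analysis of concatenated fault tolerance [27].
- Lemma 3(ii) uses the quasirandomness of simple groups [28].
- The passage from product tests to halfspaces follows [29].

The contribution of this article is the separation stated in Theorems 1–3. It rests on Lemmas 1–3, which screen off all slower levels from arbitrary initial states and under input-dependent noise, in a time nearly logarithmic in the number of observed neurons. We know of no earlier noisy network of bounded degree that combines this form of convergence with a superpolynomial memory.
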